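# NEAR-BEST SPARSE POLYNOMIAL APPROXIMATION IN MANY VARIABLES VIA QUASI-ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number of function values needed for near-best $s$-term $L_2$ approximation in a tensor product basis grows with the number $d$ of variables. Consider Legendre or Chebyshev polynomials of degree less than $N$ in each variable, where $N\to\infty$ and both $s$ and $\log N$ are subexponential in $d$. The required number is then $(e/2+o(1))^d$, whereas the standard bounds contain the factor $2^d$. For each given function, this rate is attained with high probability by $s$ iterations of Quasi-Orthogonal Matching Pursuit (QOMP) at random Chebyshev points. No randomized adaptive algorithm has a smaller rate. For the tensor powers of any fixed finite orthonormal system, $\log(e/2)$ is replaced by a Shannon capacity. For the two polynomial systems, in the same regime and at the same random points, the threshold is $(\pi/2)^d$ for $\ell_1$ minimization and $2^d$ for small mutual coherence.

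*Mathematics subject classification:* 41A10, 41A63, 65D15, 94A20.
*Key words:* Sparse polynomial, Tensor product, Quasi-orthogonal matching pursuit, Mutual coherence, Shannon capacity.

## 1. Introduction

Let $\{\phi_\nu\}_{\nu\in\Lambda}$, $|\Lambda|=n$, be orthonormal with respect to a probability measure. For an everywhere defined function $g\in L_2$, the error of best $s$-term approximation is

$$\sigma_s(g)=\min_{\|c\|_0\le s}\Big\|g-\sum_{\nu\in\Lambda}c_\nu\phi_\nu\Big\|_{L_2}.$$

Let $m^*$ be the least $m$ for which some algorithm uses $m$ values of $g$ and returns $\tilde g$ with

$$\mathbb P\big(\|g-\tilde g\|_{L_2}\le10\,\sigma_s(g)\big)\ge 3/4\qquad\text{for every }g.\tag{1.1}$$

The algorithm may be randomized and may choose its points adaptively.

The compressed sensing approach draws $x^1,\dots,x^m$ independently from the orthogonality measure and forms

$$\Phi=m^{-1/2}\big(\phi_\nu(x^l)\big)_{l,\nu},\qquad b=m^{-1/2}\big(g(x^l)\big)_l.\tag{1.2}$$

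Feng, Huang, Lai and Shen [1] solve the resulting sparse least squares problem by the following method, which also appears in [2]. Here $\Pi_S$ is the orthogonal projection onto the span of the columns indexed by $S$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Algorithm 1.1.** QOMP with $s$ iterations

> **Input:** $\Phi$, $b$, $s$.
> **Initialization:** $S_0=\emptyset$, $r_0=b$.
> **For** $k=1,\dots,s$: choose a pair $J_k\subset\Lambda\setminus S_{k-1}$ maximizing $\|\Pi_{J_k}r_{k-1}\|$, and set $S_k=S_{k-1}\cup J_k$, $r_k=b-\Pi_{S_k}b$.
> **Output:** $\tilde c$, equal to $\Phi_{S_s}^\dagger b$ on $S_s$ and zero elsewhere, and $\tilde g=\sum_\nu\tilde c_\nu\phi_\nu$.

In [1], Legendre, Chebyshev and trigonometric polynomials and their tensor products all receive the same mutual coherence estimate as $m\to\infty$. The number $d$ of variables is hidden in the constants. We ask how many samples QOMP needs as $d$ grows, and whether any method needs fewer.

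For a system bounded by $K$, the usual recovery theorems require $K^2s$ samples, up to logarithms [3, 4, 5]. For tensor Chebyshev and preconditioned Legendre polynomials, $K^2=2^d$. The sampling densities in [6, 7, 8] minimize or control this uniform bound, and [9] uses a pointwise envelope, with constants depending on $d$. The exponential factor can be avoided if the support is a lower set [10]. For general supports, Choi, Iwen and Volkmer [11] observed numerically that their algorithm needs between $2^{0.69d}$ and $2^{0.75d}$ Chebyshev samples. For problem (1.1) with unrestricted degrees, we have found neither a bound with base below 2 nor a matching lower bound.

We prove that, for both polynomial systems,

$$m\ge C s^3\,(e/2)^d\exp\!\Big(\sqrt{2d\log(22s/\delta)}\Big)\log(n/\delta)\tag{1.3}$$

samples suffice for QOMP to reconstruct stably all polynomials on a given unknown support, with probability $1-\delta$. For fixed $\delta$, large $d$ and $s\le e^{d/25}$, this is exponentially smaller than $2^ds\log n$. We also prove that the base $e/2$ is optimal for (1.1). The lower bound concerns general functions, not exactly sparse noiseless data. We do not claim that the power $s^3$ is optimal.

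The link between relative entropy and sample size comes from channel resolvability (Han and Verdú [12]) and importance sampling (Chatterjee and Diaconis [13]). Our truncation of likelihood ratios follows their idea. Lecué and Mendelson [14] showed that sparse recovery can survive without upper isometry bounds, and that columns with large isolated entries can defeat $\ell_1$ minimization. In our setting the truncation must depend on the column, and QOMP must work on a matrix whose coherence tends to 1.

Section 2 proves a comparison inequality for Legendre polynomials. Section 3 analyzes QOMP. Section 4 finds the optimal rate for general tensor product systems. Section 5 gives the thresholds for coherence and for $\ell_1$ minimization.

## 2. Preparation

Throughout, $C$ and $c_0$ denote positive absolute constants, $0<\delta<1$ and $n\ge3s$.

### 2.1. Chebyshev and preconditioned Legendre systems

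Let $d\rho=\pi^{-1}(1-x^2)^{-1/2}dx$, so that $x=\cos\theta$ with $\theta$ uniform on $(0,\pi)$. The Chebyshev system is $u_0=1$, $u_j=\sqrt2\cos j\theta$. The preconditioned Legendre system is

$$u_j(\cos\theta)=\sqrt{\pi(j+\tfrac12)\sin\theta}\;P_j(\cos\theta),\qquad P_j(1)=1.$$

Both are orthonormal in $L_2(\rho)$. Their tensor products are $\phi_\nu(x)=\prod_{i=1}^du_{\nu_i}(x_i)$.

In the Legendre case the data are multiplied by $\prod_i\sqrt{\pi/2}\,(1-x_i^2)^{1/4}$. This multiplication is an isometry from $L_2$ of the uniform probability measure onto $L_2(\rho^{\otimes d})$. All error bounds therefore transfer to ordinary Legendre expansions.

### 2.2. Comparison with the cosine

The bound $u_j^2\le2$ is the sharp Bernstein inequality of Antonov and Holševnikov [16]. The limits of the moments and entropies of $u_j$ as $j\to\infty$ are also known [17]. We need these limits to be bounds at every degree.

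**Lemma 2.1.** *For both systems and every $j\ge0$, we have $u_j^2\le2$. For every continuous convex function $F$ on $[0,2]$,*

$$\int F(u_j^2)\,d\rho\le\frac1\pi\int_0^\pi F(2\cos^2\theta)\,d\theta.\tag{2.1}$$

*Proof.* For the Chebyshev system, (2.1) is an equality if $j\ge1$ and is Jensen's inequality if $j=0$.

For the Legendre system, put $\lambda=j+\frac12$ and

$$q(z)=z^{j+1}\int_0^1t^j(1-t)^{-1/2}(1-tz^2)^{-1/2}\,dt.$$

Stieltjes' integral formula [15, Chapter IV] states that $P_j(\cos\theta)=\frac2\pi\operatorname{Im}q(e^{i\theta})$ for $0<\theta<\pi$. Since $|1-te^{2i\theta}|^2\ge4t\sin^2\theta$,

$$|q(e^{i\theta})|^2\le\frac{\pi}{2\sin\theta}\,\frac{\Gamma(j+3/4)^2}{\Gamma(j+5/4)^2}\le\frac{\pi}{2\lambda\sin\theta}.\tag{2.2}$$

For the last step, $a_j=\lambda\Gamma(j+3/4)^2/\Gamma(j+5/4)^2$ tends to 1 and satisfies

$$\frac{a_{j+1}}{a_j}=\frac{(\lambda+1)(\lambda+1/4)^2}{\lambda(\lambda+3/4)^2}>1.$$

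Now define

$$h(z)=\lambda\,(z^{-1}-z)\,P_j\Big(\frac{z+z^{-1}}2\Big)\,q(z).$$

This function is analytic in the unit disc, and $h(0)=\lambda4^{-j}\binom{2j}{j}B(j+1,\frac12)=1$. It is continuous on the closed disc, with $h(\pm1)=0$, because $|1-tz^2|\ge|1-z^2|/2$.

For $0<\theta<\pi$ we have $h(e^{i\theta})=-2i\lambda\sin\theta\,P_j(\cos\theta)q(e^{i\theta})$. Together with (2.2), this gives

$$\operatorname{Re}h=u_j^2,\qquad |h|^2\le2u_j^2=2\operatorname{Re}h.$$

Thus $|h-1|\le1$ on the upper semicircle, and in particular $u_j^2\le2$. By conjugation and the maximum principle, $\omega=h-1$ maps the closed disc into itself, and $\omega(0)=0$.

We finish with Littlewood's subordination argument. Let $U$ be the harmonic function with boundary values $F(1+\cos t)$. The function $F(1+\operatorname{Re}w)$ is subharmonic, so it is at most $U(w)$. The mean of $F(\operatorname{Re}h)$ over the circle is therefore at most the mean of $U\circ\omega$, which equals $U(0)$. This is (2.1). □

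**Lemma 2.2.** *Both systems have the following properties.*

(a) *For continuous $F$, the left side of (2.1) tends to the right side as $j\to\infty$.*

(b) *$N^{-1}\sum_{j<N}u_j^2\to1$ on $(-1,1)$.*

(c) *For each $j_0$, $M_{j_0,N}:=\max_{j_0\le j<N}|u_j|$ increases to $\sqrt2$ almost everywhere as $N\to\infty$.*

*Proof.* In the Legendre case, Laplace's formula [15, Theorem 8.21.2] gives $u_j(\cos\theta)=\sqrt2\cos((j+\frac12)\theta-\frac\pi4)+o(1)$ for fixed $\theta\in(0,\pi)$. For both systems, (a) then follows from bounded convergence and periodicity, and (b) from summing a geometric series. Property (c) holds whenever $\theta/\pi$ is irrational. □

### 2.3. Tail energy and concentration

For any real or complex orthonormal system, define

$$H(\tau)=\max_{\nu\in\Lambda}\ \mathbb E\big[|\phi_\nu|^2\,\mathbf 1\{|\phi_\nu|^2>\tau\}\big].$$

This quantity replaces the uniform bound. For every $t>0$,

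$$H(\tau)\le\tau^{-t}\max_\nu\mathbb E|\phi_\nu|^{2+2t}.\tag{2.3}$$

We use Bernstein's inequality in the following form. If $X_l$ are independent and identically distributed, $|X_l|\le\tau$ and $\mathbb E|X_l|^2\le\tau$, then

$$\mathbb P\Big(\Big|\frac1m\sum_{l=1}^mX_l-\mathbb EX_1\Big|>t\Big)\le4e^{-c_0mt^2/\tau},\qquad0<t\le1.\tag{2.4}$$

## 3. Reconstruction of Multivariate Sparse Polynomials via QOMP

Fix $T\subset\Lambda$ with $|T|\le s$, and put $\eta=1/(10\sqrt s)$. We work with three conditions.

- **(A)** $\|\Phi z\|^2\ge0.99\|z\|^2$ for every $3s$-sparse $z$.
- **(B)** $\|\Phi y\|^2\le1.02\|y\|^2$ for every $y$ supported on $T$.
- **(C)** $\|\Pi_W\Phi y\|\le\eta\|y\|$ whenever $|W|\le2s$ and $y$ is supported on $T\setminus W$.

These conditions allow columns outside $T$ to be very long and almost parallel.

### 3.1. The measurement matrix

**Lemma 3.1.** *Let $\Phi$ be given by (1.2), for any orthonormal system. Suppose that*

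$$H(\tau)\le10^{-4}\delta s^{-3},\qquad m\ge Cs^3\tau\log(n/\delta).\tag{3.1}$$

*Then (A), (B) and (C) hold with probability at least $1-\delta$.*

*Proof.* Put $\xi=10^{-4}s^{-3}$ and $Z_\nu=\{l:|\phi_\nu(x^l)|^2>\tau\}$. Let $B$ be obtained from $\Phi$ by setting the entries $(l,\nu)$ with $l\in Z_\nu$ to zero. We claim that each of the following holds with probability at least $1-\delta/3$:

$$\max_{\nu,\nu'}|(B^*B-I)_{\nu\nu'}|\le\frac{\sqrt\xi}4,\qquad\max_\nu|Z_\nu|\le\frac{2m\xi}\tau,\qquad\|\Phi_T-B_T\|_F^2\le3s\xi.\tag{3.2}$$

For the first, $|\phi_\nu\phi_{\nu'}|\le\max(|\phi_\nu|^2,|\phi_{\nu'}|^2)$. Truncation therefore changes the expectation of each entry by at most $2H(\tau)\le\sqrt\xi/8$. Apply (2.4) with $t=\sqrt\xi/8$ and take a union bound.

For the second, $|Z_\nu|$ is binomial with mean at most $m\xi/\tau$. It exceeds $2m\xi/\tau$ with probability at most $e^{-m\xi/(3\tau)}$, and we again take a union bound. The third follows from Markov's inequality, since the expectation is at most $s\delta\xi$.

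Assume (3.2), and let $V\subset\Lambda$ be any set with $|V|\le3s$. Let $R$ be the coordinate projection onto the rows in $\bigcup_{\nu\in V}Z_\nu$. The entries of $B$ have squared modulus at most $\tau/m$, so

$$\|RB_V\|_F^2\le3s\cdot3s\cdot\frac{2m\xi}\tau\cdot\frac\tau m=18s^2\xi.$$

On the remaining rows, $\Phi_V$ and $B_V$ agree. Hence $G=\Phi_V^*(I-R)\Phi_V=B_V^*B_V-B_V^*RB_V$ satisfies

$$\|G-I\|\le\tfrac34s\sqrt\xi+18s^2\xi\le0.01/\sqrt s.$$

Since $\Phi_V^*\Phi_V\succeq G$, condition (A) follows.

Now take $V=T\cup W$. Then

$$\|R\Phi_T\|\le\sqrt{18s^2\xi}+\sqrt{3s\xi}\le0.06/\sqrt s,$$

which, with the bound on $G$, gives (B). If $y$ is supported on $T\setminus W$ and $z$ on $W$, then

$$|\langle\Phi y,\Phi z\rangle|\le|\langle(G-I)y,z\rangle|+\|R\Phi y\|\,\|\Phi z\|\le\frac{0.01\|z\|+0.06\|\Phi z\|}{\sqrt s}\,\|y\|.$$

By (A), this is at most $\eta\|y\|\|\Phi z\|$. Taking the supremum over $z$ proves (C). □

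### 3.2. The error of QOMP

**Lemma 3.2.** *Assume (A), (B) and (C). If $b=\Phi c+v$ with $\operatorname{supp}c\subset T$ and $v$ arbitrary, then Algorithm 1.1 gives $\|\tilde c-c\|\le3\|v\|$.*

*Proof.* Write $b=\Phi a+w$, where $\operatorname{supp}a\subset T$ and $\Pi_Tw=0$. Then

$$\|v\|^2=\|\Phi(a-c)\|^2+\|w\|^2.\tag{3.3}$$

Put $U_k=T\setminus S_k$ and $\beta_k=\|(\Pi_{S_k}-\Pi_{S_{k-1}})w\|$, so that $\sum_k\beta_k^2\le\|w\|^2$. We first show that

$$\|a_{U_s}\|\le1.65\|w\|.\tag{3.4}$$

We may assume $U_s\ne\emptyset$. Call iteration $k$ *wasted* if $J_k\cap T=\emptyset$. For such a $k$, write $S=S_{k-1}$, $U=U_{k-1}$ and

$$r=r_{k-1}=(I-\Pi_S)(\Phi a_U+w).$$

Choose $\nu\in U$ with $|a_\nu|=M:=\|a_U\|_\infty$, and note that $\eta\|a_U\|\le M/10$. Since $U\cap S_k=\emptyset$, condition (C) gives

$$\|\Pi_{J_k}r\|\le\|\Pi_{S_k}r\|\le\|\Pi_{S_k}\Phi a_U\|+\beta_k\le0.1M+\beta_k.$$

On the other hand, $\Pi_{\{\nu\}}w=0$, and

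$$\|\Pi_{\{\nu\}}\Pi_Sw\|=|\langle w,\Pi_S\Phi_\nu\rangle|/\|\Phi_\nu\|\le\eta\|w\|/0.99.$$

Therefore

$$\begin{aligned}\|\Pi_{\{\nu\}}r\|&\ge M\|\Phi_\nu\|-\|\Pi_{\{\nu\}}\Phi a_{U\setminus\{\nu\}}\|-\|\Pi_S\Phi a_U\|-\|\Pi_{\{\nu\}}\Pi_Sw\|\\&\ge0.79M-\eta\|w\|/0.99.\end{aligned}$$

Pairs containing $\nu$ are admissible, so $\|\Pi_{J_k}r\|\ge\|\Pi_{\{\nu\}}r\|$. Thus every wasted iteration satisfies

$$\|a_{U_s}\|_\infty\le M\le1.5(\beta_k+\eta\|w\|).$$

There are at least $s-|T\cap S_s|\ge|U_s|$ wasted iterations. Taking the Euclidean norm over them gives $\|a_{U_s}\|\le1.5(1+\eta\sqrt s)\|w\|$, which is (3.4).

Finally,

$$\Phi(\tilde c-a)=\Pi_{S_s}w-(I-\Pi_{S_s})\Phi a_{U_s}.$$

The two terms are orthogonal, so (B) and (3.4) give $\|\Phi(\tilde c-a)\|\le2\|w\|$. By (3.3), $\|\Phi(\tilde c-c)\|\le\sqrt5\|v\|$. The vector $\tilde c-c$ is $3s$-sparse, and (A) completes the proof. □

**Theorem 3.1.** *Assume (3.1).*

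(i) *For each $T$ with $|T|\le s$, the following holds with probability at least $1-\delta$. For all $c$ supported on $T$ and all $v$, QOMP applied to $\Phi c+v$ gives $\|\tilde c-c\|\le3\|v\|$. In particular, noiseless reconstruction is exact.*

(ii) *For each $g\in L_2$, with probability at least $1-2\delta$,*

$$\|g-\tilde g\|_{L_2}\le(1+3\delta^{-1/2})\,\sigma_s(g).$$

*Proof.* Part (i) combines the two lemmas. For (ii), let $c$ be the coefficient vector of a best $s$-term approximation, and put $v=b-\Phi c$. Then $\mathbb E\|v\|^2=\sigma_s(g)^2$. Apply Markov's inequality and (i). □

Taking $\delta=1/9$ in (ii) gives (1.1).

### 3.3. Legendre and Chebyshev polynomials

**Theorem 3.2.** *For either system of Section 2.1 and any finite $\Lambda\subset\mathbb N_0^d$, the conclusions of Theorem 3.1 hold under condition (1.3).*

*Proof.* By Lemma 2.1, $\mathbb E|\phi_\nu|^{2+2t}\le e^{d\kappa(t)}$ for $t\ge0$, where

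$$\kappa(t)=\log\frac1\pi\int_0^\pi(2\cos^2\theta)^{1+t}d\theta=\log\frac{2^{1+t}\,\Gamma(t+3/2)}{\sqrt\pi\,\Gamma(t+2)}.$$

We have $\kappa(0)=0$, $\kappa'(0)=1-\log2$, and

$$\kappa''(t)=\sum_{k\ge0}\Big[\frac1{(k+t+3/2)^2}-\frac1{(k+t+2)^2}\Big]\le\kappa''(0)=\frac{\pi^2}3-3<\frac13.$$

Hence $\kappa(t)\le t\log(e/2)+t^2/6$. With $\tau=(e/2)^de^y$ and $t=3y/d$, inequality (2.3) gives $H(\tau)\le e^{-3y^2/(2d)}$. For $y=\sqrt{2d\log(22s/\delta)}$, this bound equals $(\delta/(22s))^3\le10^{-4}\delta s^{-3}$. So (1.3) implies (3.1). □

**Remark 3.1.** Noiseless recovery can be made uniform over supports. Take at least $s\log_2n+\log_2(1/\delta)$ independent batches, each satisfying (1.3) with failure probability $1/2$. With probability at least $1-\delta$, every $T$ has a batch satisfying (A)–(C). Run QOMP on each batch and keep an output that fits all the data. Such an output exists by Lemma 3.2, and it equals $c$ by (A).

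**Remark 3.2.** Lemma 3.2 uses only $|J_k|\le2$ and $\|\Pi_{J_k}r\|\ge\|\Pi_{\{\nu\}}r\|$. The results therefore also hold for ordinary OMP after the columns of $\Phi$ are normalized.

## 4. The Optimal Rate for General Tensor Product Systems

Let $u_0,\dots,u_{N-1}$, $N\ge2$, be everywhere defined orthonormal functions on any probability space $(\Omega,\rho)$. They need not be bounded. Take $\Lambda=\{0,\dots,N-1\}^d$, and let $\phi_\nu$ be the tensor products.

Each $f_j=|u_j|^2$ is a probability density. For a probability vector $p$, put

$$f_p=\sum_jp_jf_j,\qquad D(f\|f')=\int f\log\frac f{f'}\,d\rho,\qquad I(p)=\sum_jp_jD(f_j\|f_p).$$

The integrand of $I(p)$ lies between $0$ and $\sum_jf_j$, so $I$ is continuous. The number

$$\mathcal C=\max_pI(p)$$

is the Shannon capacity of the channel that sends $j$ to a random point with density $f_j$.

Preconditioning by a positive density $f_*$ means sampling each coordinate from $f_*d\rho$, replacing $u_j$ by $u_j/\sqrt{f_*}$, and weighting the data in the same way. It preserves $L_2$ errors and $\mathcal C$.

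**Theorem 4.1.** *For every $\varepsilon>0$ there are $\gamma>0$ and a positive density $f_*$ with the following property. For large $d$, if $s\le e^{\gamma d}$ and $m\ge e^{(\mathcal C+\varepsilon)d}$, then the conclusions of Theorem 3.1 hold for the preconditioned system and every $\delta\ge e^{-\gamma d}$.*

*Proof.* Let $p$ attain $\mathcal C$. We use a form of the classical optimality condition for capacity [18]. For any density $f'$,

$$\sum_ip_iD(f_i\|f')=I(p)+D(f_p\|f')\ge\mathcal C.$$

Fix $j$ and a small $a>0$, and put $p'=(1-a)p+ae_j$. Then

$$\mathcal C\ge I(p')\ge(1-a)\mathcal C+aD(f_j\|f_{p'}),$$

so $D(f_j\|f_{p'})\le\mathcal C$. Define

$$f_*=(1-(N+1)a)f_p+a\Big(1+\sum_if_i\Big).$$

Since $f_*\ge(1-(N+1)a)f_{p'}$, we can choose $a$ so that $D(f_j\|f_*)\le\mathcal C+\varepsilon/4$ for all $j$.

The ratios $f_j/f_*$ are bounded, and $(y^t-1)/t$ decreases to $\log y$ as $t\downarrow0$. Hence for some $t>0$,

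$$\int f_j\,(f_j/f_*)^t\,d\rho\le e^{t(\mathcal C+\varepsilon/3)}\qquad\text{for all }j.$$

With $\tau=e^{(\mathcal C+\varepsilon/2)d}$, inequality (2.3) gives $H(\tau)\le e^{-t\varepsilon d/6}$ for the preconditioned system. Thus (3.1) holds if $\gamma$ is small and $d$ is large. □

**Theorem 4.2.** *Let $0<\varepsilon<\mathcal C$. There is $\gamma>0$ such that the following holds for large $d$. For every randomized adaptive algorithm using $m\le e^{(\mathcal C-\varepsilon)d}$ exact function values, there is a function $g$ with*

$$\sigma_1(g)\le e^{-\gamma d},\qquad\mathbb P\big(\|g-\tilde g\|_{L_2}\le1/2\big)\le e^{-\gamma d}.$$

*If the $u_j$ are continuous, then $g$ can be taken continuous.*

*Proof.* Let $p$ attain $\mathcal C$, and draw the coordinates of $\nu$ independently from $p$. Put

$$\lambda=e^{(\mathcal C-\varepsilon/2)d},\qquad Q(x)=\prod_if_p(x_i)=\mathbb E_\nu|\phi_\nu(x)|^2,$$

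and define

$$g_\nu=\operatorname{sgn}(\phi_\nu)\big(|\phi_\nu|-\sqrt{\lambda Q}\big)_+.$$

This function is continuous if the $u_j$ are. By Markov's inequality,

$$\mathbb P_\nu\big(g_\nu(x)\ne0\big)\le1/\lambda\qquad\text{for every }x.\tag{4.1}$$

Nevertheless, $g_\nu$ is usually close to $\phi_\nu$. Indeed, $|\phi_\nu-g_\nu|^2=\min(|\phi_\nu|^2,\lambda Q)$, so for $0<t<1$,

$$\mathbb E_\nu\|\phi_\nu-g_\nu\|_{L_2}^2\le\lambda^tA(t)^d,\qquad A(t)=\sum_jp_j\int f_j^{1-t}f_p^t\,d\rho\le1.$$

By monotone convergence, $(A(t)-1)/t\to-\mathcal C$ as $t\downarrow0$. Fix $t$ with $A(t)\le e^{-t(\mathcal C-\varepsilon/4)}$. The expectation is then at most $e^{-t\varepsilon d/4}$. For large $d$, the set

$$\mathcal G=\{\nu:\|\phi_\nu-g_\nu\|_{L_2}\le e^{-t\varepsilon d/16}\}$$

therefore has probability at least $1/2$.

Fix the random seed of the algorithm and run it on the zero function. It queries at most $m$ points and returns some $h$. By (4.1), $g_\nu$ vanishes at all these points except with probability $m/\lambda$. When it does, the algorithm makes the same queries on $g_\nu$ and returns the same $h$.

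If $\nu\in\mathcal G$ and $\|g_\nu-h\|_{L_2}\le1/2$, then $\|\phi_\nu-h\|_{L_2}<1/\sqrt2$ for large $d$. By orthonormality, at most one $\nu$ satisfies this. Averaging over the seed gives

$$\mathbb P\big(\nu\in\mathcal G,\ \|g_\nu-\tilde g\|_{L_2}\le1/2\big)\le e^{-\varepsilon d/2}+(\max_jp_j)^d.$$

Here $\max_jp_j<1$, because $\mathcal C>0$. For some $\nu\in\mathcal G$, the probability over the seed is at most twice the right side. Take $g=g_\nu$. □

**Theorem 4.3.** *Let $d\to\infty$ with $\log s=o(d)$.*

(i) *For a fixed system $u_0,\dots,u_{N-1}$, we have $(m^*)^{1/d}\to e^{\mathcal C}$.*

(ii) *For Legendre or Chebyshev polynomials with $N\to\infty$ and $\log\log N=o(d)$,*

$$(m^*)^{1/d}\to e/2.$$

*QOMP attains the rate in (ii) with independent Chebyshev points.*

*Proof.* Part (i) follows from Theorems 4.1 and 4.2, since $\sigma_s\le\sigma_1$ and $m^*\ge1$. The upper bound in (ii) is Theorem 3.2.

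For the lower bound, let $p$ be uniform on $\{0,\dots,N_0-1\}$. Since $I(p)$ is unchanged by preconditioning, we may compute it for the systems of Section 2.1:

$$I(p)=\frac1{N_0}\sum_{j<N_0}\int u_j^2\log u_j^2\,d\rho-\int f_p\log f_p\,d\rho.$$

As $N_0\to\infty$, the first term tends to $\kappa'(0)=\log(e/2)$ by Lemma 2.2(a). The second tends to zero by Lemma 2.2(b) and bounded convergence. Apply Theorem 4.2 to the first $N_0$ polynomials, whose tensor products eventually belong to the dictionary. Then let $N_0\to\infty$. □

**Remark 4.1.** The capacity vanishes exactly when all $|u_j|$ agree almost everywhere. This holds for trigonometric polynomials, where $H(1)=0$ and $Cs^3d\log N$ samples suffice. For every system whose moduli differ, $m^*$ is exponential in $d$ already for $s=1$.

## 5. Comparison with Mutual Coherence and $\ell_1$ Minimization

We now show that Theorem 3.2 cannot be reached through small coherence or standard $\ell_1$ minimization. In this section $u_j$ is either system of Section 2.1, $\Lambda=\{0,\dots,N-1\}^d$, and $\Phi$ is given by (1.2).

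### 5.1. The threshold for mutual coherence

Let $\mu(\Phi)$ be the largest absolute inner product between two distinct normalized columns.

**Theorem 5.1.** *Let $1\le\beta<2$, $N\ge N_0(\beta)$ and $m\le\beta^d$. Then $\mu(\Phi)\to1$ in probability as $d\to\infty$. Conversely, if $0<t\le1$ and $m\ge C2^dt^{-2}\log(n/\delta)$, then $\mu(\Phi)\le t$ with probability at least $1-\delta$.*

*Proof.* Fix $\beta'\in(\beta,2)$. Each $\log|u_j|$ is integrable. By Lemma 2.2(c) and monotone convergence, there are $N_1<N_0$ such that both $\int\log M_{0,N_1}^2d\rho$ and $\int\log M_{N_1,N_0}^2d\rho$ exceed $\log\beta'$.

Choose $\nu\in[0,N_1)^d$ and $\nu'\in[N_1,N_0)^d$ to maximize the absolute values at $x^1$. By the law of large numbers, both $\phi_\nu(x^1)^2$ and $\phi_{\nu'}(x^1)^2$ exceed $(\beta')^d$ with probability tending to 1. Given $x^1$, the sum $\sum_{l\ge2}\phi_\nu(x^l)^2$ has mean $m-1\le\beta^d$, and the same holds for $\nu'$. Both normalized columns therefore approach the first coordinate vector, up to sign.

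For the converse, (2.4) with $\tau=2^d$ and a union bound show that all entries of $\Phi^*\Phi-I$ have modulus at most $t/2$. □

### 5.2. The threshold for $\ell_1$ minimization

Consider

$$\min\|z\|_1\quad\text{subject to}\quad\Phi z=\Phi c.\tag{5.1}$$

**Theorem 5.2.** (i) *For $1\le\beta<\pi/2$ there are $j_0<N_0$ with the following property. Let $N\ge N_0$ and $m\le\beta^d$, and let $c\ne0$ be any given vector supported on $[j_0,N)^d$, even a 1-sparse one. Then, with probability tending to 1 as $d\to\infty$, $c$ does not solve (5.1).*

(ii) *Suppose that*

$$m\ge Cs^2(\pi/2)^d\exp\!\big(8\sqrt{d\log(8s)}\big)\log(n/\delta).$$

*Then, with probability at least $1-\delta$, every $s$-sparse $c$ is the unique solution of (5.1).*

*Proof.* (i) The mean of $|\cos\theta|$ is $2/\pi$. Fix $q\in(2/\pi,1/\beta)$ and an integer $p$ for which the mean of $|\cos\theta|^p$ is less than $1/8$. Write $M=M_{j_0,N}$. For $j_0\le j<N$,

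$$0\le|u_j|/M-|u_j|/\sqrt2\le1-M/\sqrt2.$$

By Lemma 2.2(a) and (c), we can choose $j_0$ and then $N_0$ so that, for all $N\ge N_0$ and $j_0\le j<N$,

$$\int\frac{|u_j|}M\,d\rho\le q,\qquad\int\Big(\frac{|u_j|}M\Big)^pd\rho\le\frac18.\tag{5.2}$$

Put $\Theta(x)=\prod_iM(x_i)$. Choose $\nu(l)\in[j_0,N)^d$, depending only on $x^l$, with $|\phi_{\nu(l)}(x^l)|=\Theta(x^l)$. The matrix

$$A_{kl}=\phi_{\nu(l)}(x^k)/\Theta(x^k)$$

has diagonal entries $\pm1$. Given $x^l$, the off-diagonal entries of column $l$ are independent, with $\mathbb E|A_{kl}|\le q^d$ and $\mathbb E|A_{kl}|^p\le8^{-d}$.

Let $\zeta=2^{-d/p}$. Some off-diagonal entry exceeds $\zeta$ in modulus with probability at most $m^24^{-d}\to0$. Using $e^y\le1+2y$ on $[0,1]$, we also get

$$\mathbb P\Big(\sum_{k\ne l}\min(|A_{kl}|,\zeta)>\frac12\Big)\le\exp\Big(-\frac{1/2-2mq^d}\zeta\Big).$$

Since $mq^d\to0$, this is doubly exponentially small in $d$. With probability tending to 1, all absolute off-diagonal column sums are thus at most $1/2$, and so $\|A^{-1}\|_{1\to1}\le2$.

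Let $y_k=\sum_\nu c_\nu\phi_\nu(x^k)/\Theta(x^k)$. By (5.2), $\mathbb E\|y\|_1\le mq^d\|c\|_1$. The vector $z=\sum_l(A^{-1}y)_l\,e_{\nu(l)}$ is feasible for (5.1), and $\|z\|_1/\|c\|_1\to0$ in probability.

(ii) We construct bounded functions that are almost biorthogonal to the $\phi_\nu$. The construction uses Carleman's device of an outer function that is large on a short arc. Related estimates appear in population recovery [19].

Let $h_j=\operatorname{sgn}(u_j)/\|u_j\|_{L_1}$. Lemma 2.1 with $F(y)=-\sqrt y$ gives $|h_j|\le\alpha:=\pi/(2\sqrt2)$. Since $\int h_ju_j\,d\rho=1$ and $\alpha^2<2$, Bessel's inequality gives $|\int h_ju_k\,d\rho|\le1$ for all $k$.

Put $\ell=\log(8s)$, $a=\min(1,\sqrt{\ell/(4d)})$ and $E=\{e^{i\theta}:|\theta|\le\pi a\}$. Let $O$ be the outer function with modulus $e^{\ell(1/a-1)}$ on $E$ and $e^{-\ell}$ on the rest of the circle. The mean of $\log|O|$ is zero, so we may take $O(0)=1$. Define

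$$\psi_\nu(x)=\operatorname{Re}\int_EO(t)\prod_{i=1}^d\big((1-t)u_{\nu_i}(x_i)+t\,h_{\nu_i}(x_i)\big)\,\frac{|dt|}{2\pi}.$$

Suppose that $\nu$ and $\nu'$ differ in $r$ coordinates. The integral of the product against $\phi_{\nu'}$ is $t^r$ times a real number of modulus at most 1, and this number is 1 if $r=0$. The mean of $O(t)t^r$ over the whole circle is 1 for $r=0$ and zero otherwise. Removing the complement of $E$ changes this mean by at most $e^{-\ell}$. Hence

$$|\mathbb E\psi_\nu\phi_{\nu'}-\mathbf 1\{\nu=\nu'\}|\le1/(8s).$$

On $E$, each factor has modulus at most $\alpha+\sqrt2\pi a=\alpha(1+4a)$. Therefore

$$|\psi_\nu|\le\alpha^de^{4ad+\ell(1/a-1)}\le\alpha^de^{4\sqrt{d\ell}}.$$

Since $\alpha^2<\sqrt2\alpha=\pi/2$, inequality (2.4) applies to $\psi_\nu\phi_{\nu'}$ with $\tau=(\pi/2)^de^{8\sqrt{d\ell}}$ and deviation $1/(8s)$.

Let $\Psi=m^{-1/2}(\psi_\nu(x^l))$. With probability at least $1-\delta$, all entries of $\Psi^*\Phi-I$ have modulus at most $1/(4s)$. Every $z\in\ker\Phi$ then satisfies $\|z\|_\infty\le\|z\|_1/(4s)$. If $T=\operatorname{supp}c$ and $|T|\le s$, it follows that

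$$\|c+z\|_1\ge\|c\|_1+\|z\|_1-2\|z_T\|_1\ge\|c\|_1+\tfrac12\|z\|_1.$$

So $c$ is the unique minimizer. □

**Remark 5.1.** Take $m=\lfloor1.5^d\rfloor$, with $s$ fixed and $N$ fixed and large. Let $c\neq 0$ be a given $s$-sparse vector supported on $[j_0,N)^d$. As $d\to\infty$, the coherence tends to 1 and (5.1) fails with probability tending to 1. On the same samples, QOMP reconstructs $c$ in $s$ iterations with probability tending to 1.
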